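\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bR{{\mathbf R}}
\def\E{{\mathbf E}}
\def\tr{\mathop{\rm tr}}
\def\avg{\mathop{\rm avg}\nolimits}
\def\la{\langle}
\def\ra{\rangle}
\def\proof{\noindent{\bf Proof.} }
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The Number of Block Solves Needed to Decompose Linear Programs with both Linking Variables and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benders decomposition treats blocks joined by a few variables, and Dantzig--Wolfe decomposition treats blocks joined by a few constraints. Cox showed that accuracy certificates treat both kinds of links at once. With $K$ blocks, $n$ linking variables and $m$ linking constraints, his scheme, driven by an optimal cutting plane method, solves every block about $n+m$ times. We determine how many solves are needed. For large $K$, high accuracy and black-box blocks, the answer is $\min(n,m)+\sqrt{n+m}$ solves per block, up to logarithmic factors. If each block takes part in only $r$ linking constraints, then $r$ replaces $\min(n,m)$. The main contribution is a randomized method that attains this bound for arbitrary nonsmooth convex-concave blocks.
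\end{abstract}

\section{Introduction}
We study the linear program
\begin{equation}\label{LP}
\min_{x_1,x_2}\left\{c_1^Tx_1+c_2^Tx_2:\begin{array}{l}A^{11}x_1+A^{12}x_2\le b_1\\ A^{21}x_1+A^{22}x_2\le b_2\end{array}\right\},
\end{equation}
where $A^{11}$ is block diagonal with many blocks. There are $n$ linking variables $x=x_2$ and $m$ linking constraints, with multipliers $y$. We put $k=n+m\ge2$.

Following Cox \cite{Cox}, confine all variables and multipliers to boxes and eliminate those of the blocks from the Lagrange function. This leaves the {\sl induced} saddle point problem
\begin{equation}\label{SP}
\min_{x\in X}\max_{y\in Y}\ \Phi(x,y),\qquad \Phi=\sum_{j=1}^K\Phi_j,
\end{equation}
$$
\Phi_j(x,y)=\min_{u\in X_{1j}}\max_{v\in Y_{1j}}\left[\la c_{1j}+[A^{21}_j]^Ty,u\ra+\la v,A^{11}_ju+A^{12}_jx-b_{1j}\ra\right].
$$
The explicit term $\la c_2,x\ra+\la y,A^{22}x-b_2\ra$ is counted as one of the blocks. Write $z=[x;y]$, let $|\cdot|$ be the Euclidean norm, and let $B$ be its unit ball. We use only the following properties.
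\begin{itemize}
\item[(1)] Each $\Phi_j$ is finite and convex-concave on $\bR^n\times\bR^m$. A {\sl call} to block $j$ at $z$ returns $\Phi_j(z)$ and a vector $F_j(z)$ in $\partial\Phi_j(z):=\partial_x\Phi_j(z)\times\partial_y(-\Phi_j)(z)$. For (\ref{LP}), a call is one block solve.
\item[(2)] The sets $X,Y$ are known, convex, compact and contained in unit balls. On $D=\{|x|\le2,|y|\le2\}$, the elements of $\partial\Phi_j$ have norm at most $G_j$, where $\sum_jG_j\le1$. This is a matter of scaling.
\item[(3)] Each $\Phi_j$ depends on one of its two arguments only through a known linear map of rank $r_j$. We call $r_j$ the {\sl coupling rank}. The value $r_j=\min(n,m)$ is always admissible. For (\ref{LP}) one can take $r_j=\min({\rm rank}\,A^{12}_j,{\rm rank}\,A^{21}_j)$.
\end{itemize}
An {\sl $\epsilon$-solution} is a point of $X\times Y$ with $\max_{y'\in Y}\Phi(x,y')-\min_{x'\in X}\Phi(x',y)\le\epsilon$.

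A cutting plane method finds one in $\widetilde O(k)$ iterations, each of which calls all $K$ blocks. Here tildes hide powers of $\ln(kK/\epsilon)$. We ask: {\em how many block solves does decomposition really require?} We prove that if all coupling ranks are at most $r$, the answer is
\begin{equation}\label{answer}
\widetilde\Theta\left(K\,(r+\sqrt{n+m}\,)\right).
\end{equation}
This holds when $\epsilon\le(kK)^{-9}$ and $K$ exceeds a fixed polynomial in $k$ and $\ln(1/\epsilon)$. Thus up to $\sqrt n$ linking constraints can be added to a problem with $n$ linking variables at only a logarithmic cost. At the other extreme, calling every block at every iteration is optimal when $r$ is proportional to $n+m$.

Section \ref{two} proves the lower bound, with one extreme case for each term of (\ref{answer}). Section \ref{general} proves the upper bound in general, and then recovers the block variables.

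\section{Two Extreme Cases}\label{two}
In this section $X$ and $Y$ are unit balls. A {\sl method} is a randomized algorithm that returns an $\epsilon$-solution with probability at least $2/3$ on every instance under consideration.

\subsection{Case A: Links of One Kind}
Here the blocks ignore one argument, so $r=0$. We hide the links of a chain among the blocks, in the spirit of \cite{WS}. We shield them by a variant of the wall function of Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS}.

\begin{proposition}\label{lowA}
Let $k/\ln(kK)$ exceed a large absolute constant, and let $\epsilon\le1/(8kK)$. Every method needs $\Omega(K\sqrt{k/\ln(kK)})$ calls, even for piecewise linear blocks of coupling rank $0$.
\end{proposition}

\proof By symmetry assume $n\ge k/2$. Put
$$
\theta=10\sqrt{\ln(kK)/n},\qquad T=\lfloor1/(3\theta)\rfloor,\qquad \alpha=T^{-1/2},\qquad\gamma=\alpha/(2T).
$$
Draw a uniformly random orthonormal system $v_1,\dots,v_T$ in $\bR^n$, and independent uniform block indices $j_1,\dots,j_T$. Fix a polytope $Q$ with $B/2\subset Q\subset B$, and define
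$$
h_t(x)=\max\{\la p,x\ra:\ p\in Q,\ |\la p,v_i\ra|\le\theta\hbox{ for }i\le t\},
$$
$$
\ell_1(x)=\alpha-\la v_1,x\ra,\qquad \ell_i(x)=\la v_{i-1}-v_i,x\ra\quad(i\ge2).
$$
Let $2K\Phi_j$ be the maximum of $\gamma$, of $4\theta h_T$, and of those $\ell_i$ with $j_i=j$. The oracle breaks ties in this order. As the subgradient of $h_T$ it uses the maximizer $p$ of least norm.

The point $x^*=\sum_i\alpha(1-\frac{i}{2T})v_i$ lies in $X$. It satisfies $\ell_i(x^*)=\gamma$ and $4\theta h_T(x^*)\le4\theta^2\alpha T\le\gamma$, so it minimizes every block. If $|\la v_T,x\ra|\le\theta$, then $\sum_i\ell_i(x)\ge3\alpha/4$, so some $\ell_i(x)\ge3\gamma/2$. Such an $x$ has error at least $\gamma/(4K)>\epsilon$.

Run a method with at most $KT/8$ calls against the following surrogate oracle. In stage $t$, starting from $t=0$, it uses $h_t$ instead of $h_T$ and omits the $\ell_i$ with $i>t+1$. The stage ends after a call to $j_{t+1}$. Given the past, each stage takes at least $K/2$ calls with probability at least $1/2$. Hence all $T$ stages are completed with probability at most $e^{-T/8}$.

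Consider a call at $x$ in stage $t$. Let $p$ be the least norm maximizer for $h_t(x)$, and let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_t$. Each $v_i$ with $i>t$ is conditionally uniform on the unit sphere of a space of dimension at least $n/2$. So $|\la v_i,p\ra|\le\theta$ and $|\la v_i,x\ra|\le\theta|x^\perp|$, except with probability $4(kK)^{-25}$.

When this holds for all $i>t$, the vector $p$ is also the least norm maximizer for $h_T(x)$. Moreover $\ell_i(x)\le2\theta|x^\perp|\le4\theta h_t(x)$ for $i>t+1$. The two oracles therefore agree on this call. The same concentration bound applies to the output $\widehat x$. Thus, with probability above $1/2$, the oracles agree throughout and $|\la v_T,\widehat x\ra|\le\theta$. \qed

\subsection{Case B: Bilinear Blocks}
When both kinds of links are present, large bilinear terms of different blocks can cancel. This lets us hide a linear system in their sum.

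\begin{proposition}\label{lowB}
Let $r\le\min(n,m)$ exceed a large absolute constant, and let $\epsilon\le1/(Kr^9)$. Every method needs $\Omega(Kr)$ calls, even for biaffine blocks of coupling rank $r$.
\end{proposition}

\proof We use the first $r$ coordinates of $x$ and $y$. Let $M=ZZ^T$ be a Wishart matrix, with $Z$ a standard Gaussian $r\times r$ matrix, and let $b=r^{-2}e_1$. With probability $1-o(1)$ as $r\to\infty$, the spectrum of $M$ lies in $[r^{-2},5r]$.

{\sl i. One system.} We claim that $cr$ adaptive products with $M$, for a small constant $c$, yield $|Mx-b|\le r^{-4}$ with probability at most $0.1+o(1)$. We may assume that the query vectors are orthonormal and that their span contains $x$. Let $V_t$ be the span of the first $t$ queries. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} showed that, given the first $t$ answers, the Schur complement $S$ of $M$ on $V_t^\perp$ is a Wishart matrix of size $r-t$.

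Let $\rho_t=b-Mx_t$, where $x_t\in V_t$ is chosen so that $\rho_t\perp V_t$. If $v$ is the next query, then
$$
\rho_{t+1}=\rho_t-\frac{\la v,\rho_t\ra}{\la v,Sv\ra}Sv=\rho_t-\la v,\rho_t\ra\,(v+g/\chi).
$$
Here $g$ is standard Gaussian in $V_{t+1}^\perp$, and $\chi^2$ is an independent chi-square variable with $r-t$ degrees of freedom. Hence $|\rho_{t+1}|^2=(1+\Delta_t)|\rho_t|^2$, where conditionally $\E\Delta_t\ge0$ and $\E\Delta_t^2=O(1/r)$.

For small $c$, with probability at least $0.9$ we have $\sum\Delta_t^2\le1/4$ and $\sum\Delta_t\ge-1$. Then the final residual has norm at least $|b|/e$. Since $x_t$ minimizes $|M^{-1/2}(b-Mx)|$ on $V_t$, every $x\in V_t$ has $|Mx-b|\ge(5r^3)^{-1/2}|b|/e>r^{-4}$. The claim follows.

{\sl ii. Many blocks.} Let $Z_1,\dots,Z_K$ have independent centered Gaussian entries with standard deviation $r^3$, and let $\bar Z$ be their average. Put
$$
M_j=M/K+Z_j-\bar Z,\qquad \Phi_j(x,y)=\la y,M_jx-b/K\ra/(Kr^5).
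$$
With probability $1-o(1)$, property (2) holds and $|M^{-1}b|\le1$. An $\epsilon$-solution then has $|Mx-b|\le r^{-4}$.

Suppose a method makes at most $cKr/40$ calls. Some block $j$ receives more than $cr/2$ calls with probability at most $0.05$. Change the instance to $M_j=M+Z_j-\bar Z$ and $M_i=Z_i-\bar Z$ for $i\ne j$. Given $M$, this shifts a spherical Gaussian on $\{\sum_iM_i=M\}$ by at most $\|M\|_F$. So the distribution changes by at most $\E\|M\|_F/r^3=o(1)$ in total variation.

Now a call to block $j$ costs two products with $M$, and all other calls cost none. We have solved the system with $cr$ products and probability above $1/2$, contradicting i. \qed

\section{General Case}\label{general}
Van Roy's cross decomposition \cite{VR} alternates between Benders and Lagrangian steps. Cox \cite{Cox} instead applies a black-box method to (\ref{SP}), and recovers the block variables from an accuracy certificate \cite{NOR}; see also \cite{CJN}. With the cutting plane method of \cite{JLSW} this costs $\widetilde O(Kk)$ calls. We know of no better published bound for general nonsmooth convex-concave blocks with logarithmic dependence on $1/\epsilon$.

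For minimization, Dong, Jiang, Lee, Padmanabhan and Ye \cite{Dong} use $\widetilde O(\sum_jk_j)$ calls when block $j$ involves $k_j$ coordinates. This is better than (\ref{answer}) for very sparse links, and is again $\widetilde O(Kk)$ for dense ones. The nonsmooth bounds of Woodworth and Srebro \cite{WS} are dimension free but polynomial in $1/\epsilon$.

\subsection{Assumptions and Approach}
\paragraph{Conventions.} Let $\epsilon\le1/4$ and $\Lambda=\lceil c_0\ln(kK/\epsilon)\rceil$, where $c_0$ is a large absolute constant. Put
$$
\omega=k\Lambda^3,\qquad W=k\Lambda^8,\qquad R=3W,\qquad P=2R^{15}.
$$
A quantity is {\sl polynomial} if it is at most $(k\Lambda)^{O(1)}$, with an exponent independent of $c_0$. So a polynomial quantity times $K/\epsilon^5$ is below $e^{\Lambda/2}$. The letter $\xi$ denotes a standard Gaussian vector in $\bR^k$. The Gaussian width of a convex body is $w(L)=\E\max_{z\in L}\la\xi,z\ra$. Comparison with a segment shows that $w(L)\le W$ implies ${\rm diam}\,L\le R$.

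Put $\mu=\epsilon/2$, and let $z^*$ be the saddle point of $\Phi+\frac\mu2(|x|^2-|y|^2)$ on $X\times Y$. We add the known block
$$
\Phi_0(x,y)=2\,{\rm dist}(x,X)-2\,{\rm dist}(y,Y)+\tfrac\mu2(|x|^2-|y|^2).
$$
The penalty is exact, so $z^*\in{\rm int}\,D$ is a saddle point of $\sum_{j\ge0}\Phi_j$ on $D$. Fix $F_j^*\in\partial\Phi_j(z^*)$ with $\sum_{j\ge0}F_j^*=0$. By monotonicity,
\begin{equation}\label{diss}
d_j(z):=\la F_j(z)-F_j^*,z-z^*\ra\ge0,\qquad d_0(z)\ge\mu|z-z^*|^2 .
\end{equation}

\paragraph{Approach.} The method works in phases, each of which halves a bound $\Gamma$ on a sum of the $d_j$. In a phase we fit a biaffine function to each block, using $r_j$ calls. Most blocks stay close to their fits, so their sum can be estimated from a small sample. The few that are seen to deviate are declared {\sl heavy} and are evaluated exactly from then on. This combines control variates \cite{JZ} with Clarkson's idea of collecting violators \cite{Cl}.

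A block can deviate unnoticed, and then our cuts need not be valid for $z^*$. We look for such blocks by occasional sweeps through all of them. The resulting error is proportional to the distance travelled since the last sweep. We choose search points that travel a total distance $\widetilde O(k)$. With $T$ sweeps, the distance between sweeps is about $k/T$, and a block deviates unnoticed for about a $1/T$ fraction of the time. The average error is then about $\Gamma k/T^2$, so $T=\widetilde O(\sqrt k)$ suffices.

\subsection{Biaffine Approximation of a Block}
Given an {\sl anchor} $a=[a_x;a_y]$, define
$$
\delta_j(z)=\Phi_j(x,a_y)-\Phi_j(a_x,y)-\la F_j(a),z-a\ra .
$$
This is a sum $\delta_j^x(x)+\delta_j^y(y)$ of two nonnegative convex functions that vanish at the anchor. Two calls evaluate it, together with a subgradient. For $s\in\partial\Phi_j(z)$ and any $z'=[x';y']$, the subgradient inequalities give
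\begin{equation}\label{sub}
\la s,z'-z\ra\le\Phi_j(x',y)-\Phi_j(x,y').
\end{equation}
Taking $z'=a$, we obtain
\begin{equation}\label{axis}
\delta_j(z)\le\la F_j(z)-F_j(a),z-a\ra,\qquad \delta_j(z^*)\le d_j(a).
\end{equation}

The function $\delta_j$ sees $\Phi_j$ only along two affine subspaces. Nevertheless it controls the distance from $\Phi_j$ to a biaffine function. The next lemma is a crude relative of Korn's inequality.

\begin{lemma}\label{korn}
Let $C$ be invertible, $a+CB\subset L\subset D$ and ${\rm diam}\,(C^{-1}L)\le R$. Let $\sigma_j$ be the maximum of $\delta_j$ on $a+R^{-3}CB$. With $r_j+1$ calls one can find a biaffine function $\beta_j$ with the following properties. Put $A_j=[\nabla_x\beta_j;-\nabla_y\beta_j]$ and $E_j=F_j-A_j$. Then $E_j(a)=0$, and
\begin{equation}\label{fit}
|\Phi_j-\beta_j|\le P(\sigma_j+\delta_j)
\end{equation}
on the product of the projections of $L$ onto $\bR^n$ and $\bR^m$. Consequently,
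\begin{equation}\label{K}
\la E_j(z),z'-z\ra\le P\left(2\sigma_j+\delta_j(z)+\delta_j(z')\right)\qquad\forall z,z'\in L.
\end{equation}
\end{lemma}

\proof Drop the index $j$. By symmetry, let the map of rank $r$ act on $y$. Move $a$ to the origin. Change coordinates in $x$ and $y$ separately so that both projections of $CB$ are unit balls. Subtract an affine function so that $\Phi(0)=0$ and $F(0)=0$. Then $\Phi(x,0)=\delta^x(x)$ and $\Phi(0,y)=-\delta^y(y)$. With $h=R^{-3}$, both $\delta^x$ and $\delta^y$ are at most $\sigma$ on the balls of radius $h$.

Choose an orthonormal basis $e_1,\dots,e_m$ whose last $m-r$ vectors span the kernel of the map. Let $p_i$ and $p_i'$ be $x$-subgradients at $(0,he_i)$ and $(0,-he_i)$. For $i>r$ we take $p_i=0$, so $r$ calls give all the $p_i$. The $p_i'$ are needed only in the proof. Put
$$
\beta(x,y)=h^{-1}\sum_i\la e_i,y\ra\la p_i,x\ra,\qquad \phi=\Phi-\beta .
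$$
For $|x|\le h$, convexity in $x$ and concavity in $y$ give
$$
\la p_i+p_i',x\ra-2\sigma\le\Phi(x,he_i)+\Phi(x,-he_i)\le2\Phi(x,0)\le2\sigma .
$$
Hence $|p_i+p_i'|\le4\sigma/h$.

Put $t=R^{-5}$, and let $|x|,|y|\le R$. Then $\phi(x,\pm he_i)\ge-\sigma-4\sigma R/h\ge-\sigma/t$. The point $-ty$ is a convex combination of the $\pm he_i$, so $\phi(x,-ty)\ge-\sigma/t$. Concavity gives $(1+t)\phi(x,0)\ge t\phi(x,y)+\phi(x,-ty)$, whence
$$
\phi(x,y)\le2\delta^x(x)/t+\sigma/t^2 .
$$
In particular $\phi(-tx,y)\le2\sigma/t^2$. Convexity gives $(1+t)\phi(0,y)\le t\phi(x,y)+\phi(-tx,y)$, whence
$$
\phi(x,y)\ge-2\delta^y(y)/t-2\sigma/t^3 .
$$
This proves (\ref{fit}). For (\ref{K}), apply (\ref{sub}) to $\phi$ and use $\delta(x',y)+\delta(x,y')=\delta(z)+\delta(z')$. \qed

Note that $A_j$ is {\sl skew}: $\la A_j(z)-A_j(z'),z-z'\ra=0$ for all $z,z'$.

\subsection{Slowly Moving Centers}
\paragraph{Preliminaries.} A {\sl gauge} is a finite, nonnegative, convex, positively homogeneous function. We write $\|\cdot\|_Q$ for the gauge of a convex body $Q$ with $0$ in its interior. We use five known facts.
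\begin{itemize}
\item[F1.] Every gauge has $\|u\|\le3\E\|\xi\|$ for $u\in B$. By Gaussian concentration, $(\E\|\xi\|^2)^{1/2}\le4\E\|\xi\|$, and $\|\xi\|\le\Lambda\E\|\xi\|$ except with probability $e^{-\Lambda^2/20}$.
\item[F2.] (Bizeul and Klartag \cite[Theorem 1.5 and Corollary 1.6]{BK}.) If $Z$ is isotropic and log-concave in $\bR^k$, then $\E\|\xi\|\le O(\ln k)\,\E\|Z\|$ for every gauge.
\item[F3.] (E. Milman \cite[Theorem 1.2]{Mi}.) For such $Z$, the body with support function $u\mapsto(\E|\la u,Z\ra|^k)^{1/k}$ has Gaussian width $O(k\ln^2k)$.
\item[F4.] (Pisier \cite[Chapter 2]{Pi}.) If $Q$ is a symmetric convex body, $Y(\xi)\in Q$ and $M=\E\,Y(\xi)\xi^T$, then $(\E\|M\xi\|_Q^2)^{1/2}=O(\ln k)$.
\item[F5.] (Lov\'asz and Vempala \cite{LV}, started by the ellipsoid method.) Let $L\subset D$ be a convex body that has a separation oracle and contains a ball of radius $e^{-\Lambda^2}$. Let $U$ be a known convex function with polynomial oscillation on $L$. The mean and covariance of the density proportional to $e^{-U}1_L$ can be estimated within $\eta$, in isotropic coordinates, with failure probability $e^{-3\Lambda}$. The number of oracle calls is polynomial in $k$, $\Lambda$ and $1/\eta$.
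\end{itemize}

\begin{lemma}\label{average}
Let $C_1,\dots,C_I$ be invertible and let $L$ be a convex body. There are orthogonal matrices $O_i$, depending only on the $C_i$, such that $\bar C=\avg_iC_iO_i$ is invertible and
$$
w(\bar C^{-1}L)\le O(\ln k)\max_iw(C_i^{-1}L).
$$
\end{lemma}

\proof Let $S$ maximize $\det S$ subject to $\avg_i\|SC_i\|_{\rm nuclear}\le k$. Write $P_i=(SC_iC_i^TS^T)^{1/2}=SC_iO_i$. The optimality condition is that $\avg_iP_i$ is the identity. So $\bar C=S^{-1}$, and $\avg_iP_i^{-1}$ dominates the identity by operator convexity of the inverse.

Let $Q=S(L-L)$, and let $Y(\xi)$ maximize $\la\xi,\cdot\ra$ on $Q$. Take $M$ as in F4 and put $M_0=(MM^T)^{1/2}$. Then
$$
2w(SL)=\tr M\le\tr M_0\le\avg_i\tr(P_i^{-1}M_0)\le\avg_i\E\left[\max_{z\in Q}\la P_i^{-1}\xi,z\ra\cdot\|M_0\xi\|_Q\right].
$$
The first factor is a gauge of $\xi$ with mean $2w(C_i^{-1}L)$, and $M_0\xi$ has the law of $M\xi$. Apply the Cauchy--Schwarz inequality, F1 and F4. \qed

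Let $L$ be a convex body with $w(L)\le W$, and let $U:L\to[0,\omega]$ be convex. With $\kappa=k/W$, define
$$
Z(\xi)=\int_Le^{\kappa\la\xi,z\ra-U(z)}dz,\qquad \pi_\xi(dz)=\frac{e^{\kappa\la\xi,z\ra-U(z)}1_L(z)\,dz}{Z(\xi)},\qquad\pi=\E\,\pi_\xi .
$$
The {\sl center} $s$ is the mean of $\pi$, and the {\sl potential} is $V=\E\ln Z(\xi)$. The center is an entropic version of the Steiner point. Part (a) below adapts the movement bound for that point in \cite{BKLLS}.

\begin{lemma}\label{center}
{\rm(a)} If $(L',U')$ is another such pair, with $L'\subset L$ and $U'\ge U$ on $L'$, then
$$|s-s'|\le\Lambda(V-V')/\kappa+1.$$

{\rm(b)} Every affine $f$ satisfies $\max_L|f|\le32\omega\,\E_\pi|f|$.

{\rm(c)} Let $L$ be, up to a known linear map, as in {\rm F5}. With polynomially many calls to its separation oracle, and failure probability $e^{-\Lambda}$, one can find a point $z$ and an invertible $C$ with
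$$
|C^{-1}(z-s)|\le R^{-3},\quad w(C^{-1}L)\le W,\quad z+CB\subset L,\quad{\rm Prob}\{z+C\xi\notin L\}\le e^{-\Lambda}.
$$
\end{lemma}

\proof (a) The function $\varphi=\ln Z-\ln Z'$ is nonnegative and $\kappa R$-Lipschitz. It has $\E\varphi=V-V'$ and $\E\nabla\varphi=\kappa(s-s')$. For a unit vector $u$ put $\gamma=\la u,\xi\ra$. Gaussian integration by parts gives
$$
\kappa\la u,s-s'\ra=\E\gamma\varphi\le\tfrac\Lambda2\E\varphi+\left(\E(\gamma-\tfrac\Lambda2)_+^2\right)^{1/2}(\E\varphi^2)^{1/2}.
$$
The first square root is at most $1/R$. The second is at most $\E\varphi+\kappa R$, by the Poincar\'e inequality.

(b) Call $\xi$ {\sl typical} if $\kappa\la\xi,\cdot\ra-U$ oscillates by at most $2\omega$ on $L$. By F1 for the support function of $L-L$, this fails with probability at most $e^{-\Lambda^2/20}$. Fix a typical $\xi$, a point $z\in L$ and $\theta\in(0,1/2]$. If $Z\sim\pi_\xi$, log-concavity shows that the law of $Z'=(1-\theta)Z+\theta z$ is at most
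\begin{equation}\label{ratio}
(1-\theta)^{-k}e^{2\theta\omega}\pi_\xi\le e^{4\theta\omega}\pi_\xi .
\end{equation}
With $\theta=1/(4\omega)$ we get $\theta|f(z)|\le\E|f(Z')|+\E|f(Z)|\le4\E|f(Z)|$. Now average over $\xi$.

(c) For typical $\xi$, let $m_\xi$ and $\Sigma_\xi$ be the mean and covariance of $\pi_\xi$. With $\theta=k/(4\omega)$, (\ref{ratio}) gives
$$
\theta\la u,z-m_\xi\ra=\E\la u,Z'-m_\xi\ra\le e\,(\E|\la u,Z-m_\xi\ra|^k)^{1/k}\qquad\forall u,\ \forall z\in L .
$$
Also $\|Z-m_\xi\|_{L-m_\xi}\le1$. So F3 and F2 yield
$$
w(\Sigma_\xi^{-1/2}L)\le k\Lambda^5/2,\qquad \E_{\xi'}\|\Sigma_\xi^{1/2}\xi'\|_{L-m_\xi}\le\Lambda/10 .
$$

Draw polynomially many $\xi_i$, with means $m_i$ and covariances $\Sigma_i$. With the required probability, three things hold.
\begin{itemize}
\item All the $\xi_i$ are typical.
\item $\avg_im_i-s\in R^{-5}(L-L)$. This is Hoeffding's inequality, applied in the John position of $L-L$.
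\item F5 gives $\widehat m_i$ and $C_i$ with $\|\widehat m_i-m_i\|_{L-m_i}\le R^{-5}$ and $\Sigma_i/2\preceq C_iC_i^T\preceq\Sigma_i$.
\end{itemize}
Put $z=\avg_i\widehat m_i$ and $C=\Lambda^{-2}\bar C$, with $\bar C$ from Lemma \ref{average}. Then $w(C^{-1}L)\le W$. Hence $C^{-1}(L-L)\subset RB$, and so $|C^{-1}(z-s)|\le2R^{-4}$.

Finally, $z+Cu$ is the average of the points $\widehat m_i+\Lambda^{-2}C_iO_iu$. By F1, all of these lie in $L$ when $|u|\le1$. For Gaussian $u$ they do so except with probability $e^{-\Lambda}$. \qed

\subsection{One Phase: Goal and Construction}
\paragraph{The goal.} A {\sl state} consists of an anchor $a$, an invertible matrix $C$, a convex body $L$, a set $H\ni0$ of heavy blocks, and a number $\Gamma$. The other blocks are {\sl light}. We use two thresholds $\sigma=\bar\sigma\Gamma<\tau=\bar\tau\Gamma$, where $\bar\sigma,\bar\tau$ are fixed below. The state is {\sl valid} if:
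\begin{itemize}
\item[S1.] $z^*\in L\subset D$, \ $a+CB\subset L$, \ and $w(C^{-1}L)\le W$;
\item[S2.] $d_0(a)+\sum_{j\notin H}d_j(a)\le\Gamma$;
\item[S3.] $\delta_j\le16P\sigma$ on $a+CB$ for every light $j$;
\item[S4.] $\sum_{j\notin H}\delta_j\le20R\Gamma$ on $a+R^{-2}CB$.
\end{itemize}
A phase should turn a valid state into a valid state with $\Gamma/2$. Throughout, $\Gamma$ is polynomial and at least $\epsilon^5/4$. The set $H$ only grows.

A {\sl sweep at $(z,C')$} draws $7\Lambda$ points $z+C'\xi$ and evaluates every light $\delta_j$ at all of them. It moves $j$ to $H$ if some value exceeds $\sigma$. The sweep {\sl succeeds} if every block left light has $\delta_j\le\sigma$ on $z+C'B$.

Suppose $\delta_j>\sigma$ somewhere on this ellipsoid. By convexity, $\{u:\delta_j(z+C'u)>\sigma\}$ contains a half-space that meets $B$, and so has Gaussian measure at least $0.15$. Hence a sweep fails with probability at most $Ke^{-\Lambda}$.

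\paragraph{Construction.} Put $\rho=\sqrt k+3$, $T=32\rho\Lambda^2$ and $N=R^5$. A {\sl sample} contains each light block independently with probability $q$.

{\sl Start.} Sweep at $(a,R^{-3}C)$. Compute $\beta_j$ for all light $j$ by Lemma \ref{korn}. Draw a sample $S$, and put
$$
L_1=\Big\{z\in L:\sum_{j\in S}\delta_j(z)\le2q\Lambda\Gamma\Big\},\qquad U_1=0 .
$$

{\sl Step $t=1,2,\dots$}
\begin{enumerate}
\item Apply Lemma \ref{center}(c) to $(L_t,U_t)$ in the coordinates $C^{-1}z$. Let $z_t,C_t$ be its output, expressed in the original coordinates.
\item Sweep at $(z_t,C_t)$ if $t=1$, or if $|C^{-1}(z_t-z_{t'})|>\rho$, where $t'$ is the step of the latest sweep.
\item Let $J_t$ be the set of light $j$ with $\delta_j>\tau$ at one of the $2k$ points $z_t\pm C_te_i$. For each of the $2k+1$ points $p\in\{z_t,\ z_t\pm C_te_i/R\}$ define
$$
G_t(p)=\sum_{j\notin J_t}F_j(p)+\sum_{j\in J_t}A_j(p).
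$$
Draw a fresh sample $S_t$, and estimate this vector by
$$
g_t(p)=\sum_{j\in H}F_j(p)+\sum_{j\notin H}A_j(p)+\frac1q\sum_{j\in S_t\setminus J_t}E_j(p).
$$
Only the blocks in $H\cup S_t$ are called.
\item If $|C_t^Tg_t(p)|>4R^2\Gamma$ for one of these points, the step is {\sl steep}. Keep $U_t$ and put
$$
L_{t+1}=\{z\in L_t:\la g_t(p),z-p\ra\le4R\Gamma\}.
$$
\item Otherwise the step is {\sl regular}. Put
$$
\ell_t(z)=\Big(1+\frac4\Gamma\la g_t(z_t),z-z_t\ra\Big)_+,\qquad U_{t+1}=U_t+\frac{\omega}{2N}\ell_t,
$$
and $L_{t+1}=\{z\in L_t:U_{t+1}(z)\le\omega\}$. Then, with probability $T/N$, sweep at $(z_t,C_t)$.
\end{enumerate}

{\sl End.} After $N$ regular steps, choose one of them, $t$, uniformly at random. Sweep at $(z_t,C_t)$ and output the state $(z_t,C_t,L_t,H,\Gamma/2)$.

\paragraph{Parameters.} We shall see that there are at most $2N$ steps. So the numbers of steps and of separation queries in a phase have a polynomial bound $Q_0$ that does not depend on $q,\bar\tau,\bar\sigma$. The method aborts if this bound is exceeded. First put $q=1/(kQ_0)$. Next choose $\bar\tau\le q/(8k)$ small enough for (\ref{est}) below. Finally put $\nu=12k\Lambda/\bar\tau$, and choose $\bar\sigma$ so that
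\begin{equation}\label{sigma}
300\,\nu R^2P^2\sigma=\Gamma/(16\Lambda).
\end{equation}
The reciprocals of $q,\bar\tau,\bar\sigma$ are polynomial.

\subsection{One Phase: Analysis}
\begin{proposition}\label{phase}
Suppose the state is valid and $L$ contains a ball of radius $e^{\Lambda-\Lambda^2}$. With probability at least $1-7/\Lambda$, the following all hold.
\begin{itemize}
\item The phase makes at most $2N$ steps and $O(\sqrt k\Lambda^{12})$ sweeps.
\item It adds polynomially many blocks to $H$.
\item Its output is valid, and the new body contains $L^\circ=z^*+e^{-\Lambda}(L-z^*)$.
\end{itemize}
\end{proposition}

\proof Parts i--iii are proved together by induction on $t$, with hypothesis $L^\circ\subset L_t$. Part iv shows that the induction stops within $2N$ steps.

\medskip\noindent{\sl i. The random events.} By (\ref{axis}), S2 and Markov's inequality,
\begin{equation}\label{markov}
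\sum_{j\in S}\delta_j(z^*)\le q\Lambda\Gamma
\end{equation}
except with probability $1/\Lambda$. The other events in this part fail with total probability at most $Ke^{-\Lambda}$ times a polynomial, which is below $1/\Lambda$. We assume that all of them hold.

First, all sweeps and all uses of Lemma \ref{center}(c) succeed. The points of the initial sweep lie in $a+R^{-2}CB$, and those of later sweeps lie in $L_1$. In particular $\sigma_j\le\sigma$ for light $j$. The ellipsoid $a+R^{-3}CB$ lies in the convex hull of $2k$ points of $a+R^{-2}CB$, so S4 gives $\sum_{j\notin H}\sigma_j\le40kR\Gamma$.

Second,
\begin{equation}\label{uniform}
\sum_{j\notin H}\min(\delta_j(z),\tau)\le6\Lambda\Gamma\qquad\forall z\in L_1 .
\end{equation}
Indeed, $\delta_j$ is $4G_j$-Lipschitz on $D$. Take a $(q\Gamma/4)$-net of $D$ with at most $e^{k\Lambda}$ points. Consider a net point where the left side of (\ref{uniform}) is at least $5\Lambda\Gamma$. By Chernoff's bound, $\sum_{j\in S}\delta_j>3q\Lambda\Gamma$ there, except with probability $e^{-0.4q\Lambda/\bar\tau}\le e^{-3k\Lambda}$. A union bound gives (\ref{uniform}). It follows that $|J_t|\le\nu$. Together with S4, it also shows that each sweep adds polynomially many blocks to $H$.

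Third, at all $2k+1$ points of every step,
\begin{equation}\label{est}
|C_t^T(g_t(p)-G_t(p))|\le\Gamma/(16\Lambda R).
\end{equation}
To see this, let $j\notin H\cup J_t$ and $p^\pm=p\pm C_te_i/2$. The points $p,p^\pm$ lie in the convex hull of the points $z_t\pm C_te_l$, where $\delta_j\le\tau$. By (\ref{K}),
$$
|\la E_j(p),C_te_i\ra|\le2P\left(2\sigma_j+\delta_j(p)+\delta_j(p^+)+\delta_j(p^-)\right).
$$
Each of these numbers is at most $10P\tau$. By (\ref{uniform}), their sum over $j$ is at most $2P(80kR+18\Lambda)\Gamma$. Bernstein's inequality now gives (\ref{est}) once $q/\bar\tau$ is a large enough polynomial.

Fourth, each block belongs to $J_t$ for at most $\Lambda N/T$ regular steps. Indeed, after each such step a sweep occurs with probability $T/N$, and a successful sweep makes the block heavy.

\medskip\noindent{\sl ii. The error caused by unnoticed blocks.} For light $j$ put $E_j^*=F_j^*-A_j(z^*)$. Since $A_j$ is skew, $d_j(z)=\la E_j(z)-E_j^*,z-z^*\ra$. Therefore
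\begin{equation}\label{mono}
\la E_j^*,z-z^*\ra\le\la E_j(z),z-z^*\ra,\qquad \la E_j^*,z^*-a\ra=d_j(a).
\end{equation}
Let $z=a+Cu/2$ with $|u|\le1$. By S3 and (\ref{K}), $|C^TE_j(z)|\le128P^2\sigma$. Substitute this in (\ref{mono}) and maximize over $u$. We obtain
\begin{equation}\label{force}
|C^TE_j^*|\le2d_j(a)+256RP^2\sigma .
\end{equation}

Skewness and $\sum_{j\ge0}F_j^*=0$ also give the identity
\begin{equation}\label{ident}
\la G_t(p),p-z^*\ra=\sum_{j\notin J_t}d_j(p)-\sum_{j\in J_t}\la E_j^*,p-z^*\ra .
\end{equation}
Both $C^{-1}(p-z^*)$ and $C_t^{-1}(p-z^*)$ have norm at most $R$. Combining (\ref{ident}) with (\ref{force}), S2, (\ref{sigma}) and (\ref{est}), we get the crude bound
\begin{equation}\label{crude}
\la g_t(p),z^*-p\ra\le3R\Gamma .
\end{equation}

At $p=z_t$ we need more. Let $t'$ be the step of the latest sweep before $J_t$ is defined, so that $|C^{-1}(z_t-z_{t'})|\le\rho$. Every $j\in J_t$ was left light by that sweep, so $|C_{t'}^TE_j(z_{t'})|\le4P\sigma$ by (\ref{K}). Since $z^*\in L_{t'}$, (\ref{mono}) gives $\la E_j^*,z_{t'}-z^*\ra\le4RP\sigma$. Hence, by (\ref{force}),
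$$
\la E_j^*,z_t-z^*\ra\le\rho\,|C^TE_j^*|+4RP\sigma\le2\rho\,d_j(a)+300R^2P^2\sigma .
$$
With (\ref{ident}), (\ref{sigma}) and (\ref{est}), this yields
\begin{equation}\label{fine}
\sum_{j\notin J_t}d_j(z_t)\le\la g_t(z_t),z_t-z^*\ra+\frac\Gamma4\eta_t,\qquad \eta_t:=\frac{8\rho}{\Gamma}\sum_{j\in J_t}d_j(a)+\frac1{2\Lambda}.
\end{equation}
In particular $\ell_t(z^*)\le1+\eta_t$. By the fourth event and S2,
\begin{equation}\label{eta}
\frac1N\sum_{t\ \rm regular}\eta_t\le\frac{8\rho\Lambda}{T}+\frac1{2\Lambda}\le\frac1\Lambda .
\end{equation}

\medskip\noindent{\sl iii. The solution is kept.} Within $L$, the body $L_{t+1}$ is defined by bounds on three kinds of convex functions:
\begin{itemize}
\item $(q\Gamma)^{-1}\sum_{j\in S}\delta_j\le2\Lambda$. At $z^*$ the value is at most $\Lambda$, by (\ref{markov}).
\item $\Gamma^{-1}\la g_i(p),\cdot-p\ra\le4R$. At $z^*$ the value is at most $3R$, by (\ref{crude}).
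\item $U_{t+1}\le\omega$. At $z^*$ the value is at most $\frac\omega2(1+1/\Lambda)$, by (\ref{eta}).
\end{itemize}
On $L$, these functions are bounded in absolute value by a polynomial divided by $\epsilon^5$. This follows from property (2) and the formula for $\beta_j$, whose nonconstant part is at most $O(kR^4G_j)$ on the product of the projections of $L$. By convexity, on $L^\circ$ each function exceeds its value at $z^*$ by at most $1$. Thus $L^\circ\subset L_{t+1}$, and $U_{t+1}\le U_{t+1}(z^*)+1$ on $L^\circ$.

\medskip\noindent{\sl iv. Counting steps and sweeps.} Let $\pi_t,s_t,V_t$ be the measure, center and potential of $(L_t,U_t)$. The $V_t$ are nonincreasing. With volumes taken in the coordinates $C^{-1}z$, we have $V_1\le\ln{\rm vol}\,L+\kappa W$. Jensen's inequality on $L^\circ$ gives $V_t\ge\ln{\rm vol}\,L-k\Lambda-U_t(z^*)-1$. Therefore
\begin{equation}\label{drop}
V_1-V_t\le U_t(z^*)+3k\Lambda\le\omega .
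\end{equation}

At a steep step put $f=\la g_t(p),\cdot-s_t\ra$ and $M=\max_{L_t}|f|$. Then $M\ge|C_t^Tg_t(p)|>4R^2\Gamma$ and $|f(p)|\le2M/R$. So the cut removes $\{f>3M/R\}$. Since $f$ has mean zero, Lemma \ref{center}(b) gives $\E_{\pi_t}f_+\ge M/(64\omega)$. The removed set thus has $\pi_t$-measure at least $1/(64\omega)-3/R\ge1/R$, and the potential drops by at least this much. By (\ref{drop}) there are at most $\omega R\le N$ steep steps.

We have $|C^{-1}(z_t-s_t)|\le1$ for all $t$. So a sweep triggered by distance implies $|C^{-1}(s_t-s_{t'})|\ge\sqrt k+1$. By Lemma \ref{center}(a), $V_{t'}-V_t\ge\kappa\sqrt k/\Lambda$. By (\ref{drop}) there are at most $\sqrt k\Lambda^{12}$ such sweeps. There are at most $2T$ random sweeps, except with probability below $e^{-\Lambda}$, which we include in part i.

\medskip\noindent{\sl v. Most regular steps are good.} At a regular step, $0\le\ell_t\le17R^3$ on $L_t$, and $\E_{\pi_t}\ell_t\ge\ell_t(s_t)\ge1-16/R$. Use $-\ln v\ge1-v$ and $1-e^{-u}\ge u(1-u)$ under each $\pi_\xi$. This gives
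$$
V_t-V_{t+1}\ge\frac\omega{2N}\Big(1-\frac2\Lambda\Big).
$$
Sum over the regular steps and compare with (\ref{drop}). We find that the average of $\ell_t(z^*)$ is at least $1-3/\Lambda$.

But $\ell_t(z^*)\le1+\eta_t$, and the $\eta_t$ average at most $1/\Lambda$. So $\ell_t(z^*)=0$ for at most a $4/\Lambda$ fraction of the regular steps. Also $\eta_t>1$ for at most a $1/\Lambda$ fraction. For every other step, $\la g_t(z_t),z_t-z^*\ra<\Gamma/4$, and (\ref{fine}) gives
\begin{equation}\label{half}
\sum_{j\notin J_t}d_j(z_t)\le\Gamma/2 .
\end{equation}
The step chosen at the end satisfies (\ref{half}) with probability at least $1-5/\Lambda$.

\medskip\noindent{\sl vi. The new state is valid.} Let $\delta_j'$ refer to the new anchor $z_t$. Property S1 follows from part iii and Lemma \ref{center}(c). The final sweep makes all of $J_t$ heavy, and $0\notin J_t$. So (\ref{half}) gives S2.

For S3, let $j$ be light after the final sweep, and let $z\in z_t+C_tB$. Subtracting a biaffine function from $\Phi_j$ does not change $\delta_j'$. With $\phi=\Phi_j-\beta_j$ and $z_t=[x_t;y_t]$, this means
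$$
\delta_j'(z)=\phi(x,y_t)-\phi(x_t,y)+\la E_j(z_t),(2z_t-z)-z_t\ra .
$$
We have $\delta_j\le\sigma$ at $z$, $z_t$ and $2z_t-z$. So (\ref{fit}) and (\ref{K}) give $\delta_j'(z)\le8P\sigma=16P(\sigma/2)$.

For S4, let $h=C_te_i/R$. By (\ref{axis}), skewness, (\ref{est}) and the regularity of step $t$,
$$
\sum_{j\notin J_t}\left[\delta_j'(z_t+h)+\delta_j'(z_t-h)\right]\le\la G_t(z_t+h)-G_t(z_t-h),h\ra\le10R\Gamma .
$$
The convex hull of the points $z_t\pm C_te_i/R$ contains $z_t+R^{-2}C_tB$. This proves S4 with $\Gamma/2$. \qed

The last bound does not involve $P$. This is why the polynomial loss in Lemma \ref{korn} does not accumulate over the phases.

\subsection{Main Result and Recovery of the Block Variables}
\begin{theorem}\label{main}
Assume {\rm(1)--(3)} and $\epsilon\le1/4$. There is a randomized method that makes at most
$$
O\Big(\Lambda^{14}K\sqrt{n+m}+\Lambda\sum_{j=1}^Kr_j\Big)+(k\Lambda)^{O(1)}
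$$
calls, where $\Lambda=O(\ln(kK/\epsilon))$. With probability at least $2/3$, it returns $\widehat z\in X\times Y$ with $|\widehat z-z^*|\le\epsilon^2$. Such a point is an $\epsilon$-solution of {\rm(\ref{SP})}.
\end{theorem}

\proof Start with $a=0$, $C$ the identity, $L=D$, $H=\{0\}$ and $\Gamma=15/\bar\sigma$. This state is valid by property (2) and (\ref{axis}). Run phases until $\Gamma\le\mu\epsilon^4$. Their number is $O(\ln(k\Lambda/\epsilon))\le\Lambda/100$.

After $i$ successful phases, $L$ contains the ball of radius $e^{-i\Lambda}$ about $z^*$. So Proposition \ref{phase} applies throughout, and all phases succeed with probability at least $0.93$. By S2 and (\ref{diss}), the last anchor is within $\epsilon^2$ of $z^*$. The same holds for its projection $\widehat z$ onto $X\times Y$. The duality gap of $z^*$ is at most $\mu$, so that of $\widehat z$ is at most $\mu+2\epsilon^2\le\epsilon$.

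It remains to count the calls in a phase.
\begin{itemize}
\item The sweeps use $O(\Lambda^{13}K\sqrt k)$ calls.
\item The fits use $\sum_j(r_j+1)$ calls.
\item The heavy blocks use polynomially many calls.
\item The samples $S_t$ use $O(kqKQ_0)=O(K)$ calls in expectation.
\item A separation query calls only the samples $S$ of this and earlier phases, since all other constraints are explicit. These queries use $O(\Lambda qKQ_0)=O(\Lambda K)$ calls in expectation.
\end{itemize}
Abort if the total exceeds the stated budget. By Markov's inequality, with a suitable constant this adds at most $0.1$ to the failure probability. \qed

Theorem \ref{main} and Propositions \ref{lowA} and \ref{lowB} prove (\ref{answer}). When neither proposition applies, (\ref{answer}) reads $\widetilde\Theta(K)$. The lower bound then follows by hiding one nonzero linear function among zero blocks.

Finally we return to (\ref{LP}), with Lagrange function $\Psi$. Scale the problem so that the boxes for the block variables and multipliers lie in unit balls, $\Psi$ is $1$-Lipschitz on its domain, and $\sum_j(\|A^{12}_j\|+\|A^{21}_j\|)$ and the explicit term are small enough for (2). Because the accuracy enters only logarithmically, regularization can take the place of an accuracy certificate.

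\begin{corollary}
Suppose each block problem can be solved with the term $\frac\mu2(|u|^2-|v|^2)$ added. With probability at least $2/3$, the number of block solves in Theorem {\rm\ref{main}} yields values of all primal and dual variables at which $\Psi$ has duality gap at most $7\epsilon$.
\end{corollary}

\proof The added terms preserve (1)--(3). Apply Theorem \ref{main} to the regularized blocks, and solve each of them once more at $\widehat z$.

Let $\Psi_\mu$ be $\Psi$ regularized in all variables. By \cite[Proposition 2]{Cox}, $z^*$ is the linking part of its saddle point. The block variables solve a $\mu$-strongly monotone variational inequality whose operator is $1$-Lipschitz in $z$. So they are within $\epsilon^2/\mu=2\epsilon$ of their values at that saddle point.

Our point is thus within $3\epsilon$ of the saddle point of $\Psi_\mu$, whose gap for $\Psi$ is at most $2\mu=\epsilon$. The gap is $2$-Lipschitz. \qed

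\paragraph{Scope.} Our bounds count block solves. The lower bounds concern methods that see only the values and subgradients of the $\Phi_j$. The polynomial term and the logarithmic factors in Theorem \ref{main} are large, and we have not tried to reduce them. The complexity for $K$ below that polynomial is not settled here.

\end{document}
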